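# A Short Proof of Equilibrium Existence in Finite Discounted Robust Stochastic Games with Compact Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of a theorem of Kardeş, Ordóñez, and Hall (2011): a discounted robust stochastic game with finitely many players, states, and actions has a stationary robust Markov perfect equilibrium whenever the costs and transition probabilities of each state range over nonempty compact sets. The sets need not be convex. We treat strategies, worst-case data, and values as independent unknowns, and apply Brouwer's theorem to one explicit map built from polynomials and nearest-point projections. The proof uses no contraction mapping, no set-valued map, and no continuity property of the worst-case cost. We also show that every equilibrium arises from a fixed point of this map.

*Subject classifications:* games: stochastic; dynamic programming: Markov, finite state; robust optimization.

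## 1. Introduction

In a stochastic game, several players steer a system through a set of states. Their joint action determines what each of them pays now and the distribution of the next state. In the robust model of Kardeş, Ordóñez, and Hall (2011), the costs and transition probabilities are known only to lie in given sets, and each player guards against the data that are worst for him. The main result of that paper, its Theorem 4, is that a finite discounted game of this kind has a stationary equilibrium if the sets are compact.

The original proof works from the inside out. It maximizes over the data, minimizes over a player's strategy, and solves the resulting Bellman equation. Only then does it look for a fixed point in the strategies. Each of the first three operations produces an implicitly defined function, and most of the labor goes into showing that these functions are continuous.

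In this paper, we carry out none of the three operations in advance. We keep a tentative strategy, tentative data, and a tentative value for each player and state. The strategy takes one step downhill, the data take one step uphill, and the value is recomputed once. A point that this update leaves in place is an equilibrium.

### 1.1. Summary of Contributions

1. We prove the existence theorem under its original hypotheses. The compact uncertainty sets of a state may be nonconvex, and they may couple the data of different action tuples. The only tools are Brouwer's theorem and an elementary lemma on nearest points, whose proof is included.
2. Under the same hypotheses, we show that the fixed points of our map give exactly the equilibria and their values.

### 1.2. Outline of the Paper

Earlier work is discussed next. The model is stated in §2, and §3 proves the existence theorem. In §4, we characterize all equilibria, and §5 uses a small example to explain the design of the map. We close in §6. The appendix proves the nearest-point lemma and checks that equilibrium values are true worst-case discounted costs.

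### 1.3. Literature Review

Shapley (1953) introduced stochastic games. Fink (1964) and Takahashi (1964) established stationary equilibria for discounted $n$-person games, and Aghassi and Bertsimas (2006) established equilibria for robust one-shot games. Kardeş et al. (2011) join these two lines. They follow Fink in using Banach's theorem to obtain best response values and Kakutani's theorem to obtain an equilibrium. Huang et al. (2019) use the same plan for risk-aware players. Roch and Wang (2026) apply Kakutani's theorem to robust games with average reward, and refer to Kardeş et al. for the discounted case.

Other proofs are available when the data are known. One applies Kakutani's theorem to strategies and values together, which removes the contraction step (see Sorin 2003). We borrow this device. Others apply Brouwer's theorem in strategy space. Deng et al. (2021) adapt the map of Nash (1951), and Barakat et al. (2026) combine a projected gradient map with a gradient domination inequality. These two maps do not transfer directly to worst-case costs, as §5 shows.

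Our other ingredients also have a history. Applying Brouwer's theorem to a projected step is the standard route to the existence theorem of Hartman and Stampacchia (1966) for variational inequalities; see Eaves (1971). Gül et al. (1993) use such a map for finite games. Treating nature as a player is customary in robust optimization, and Zhang et al. (2020) do so for robust Markov games. For polyhedral uncertainty, worst-case transition probabilities already appear as unknowns in the multilinear system of Kardeş et al. (2011, Theorem 5), where they serve to compute an equilibrium whose existence was proved earlier.

What this paper adds is the observation that making both the data and the values coordinates of the fixed point problem removes the analytic part of the existence proof. We have not seen the theorem proved in this way before.

## 2. Problem Setup

### 2.1. Stochastic Games

Let $\mathcal I$ and $\mathcal S$ be nonempty finite sets of players and states, and let $\beta\in[0,1)$ be the discount factor. In state $s$, player $i$ has a nonempty finite action set $A_s^i$, and $\Delta_s^i$ is the simplex of probability vectors on it. Write $A_s=\prod_i A_s^i$ for the set of action tuples.

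A stationary strategy profile is a family $\mathbf x=(\mathbf x_s^i)$ with $\mathbf x_s^i\in\Delta_s^i$. The mixed actions of the opponents of $i$ in state $s$ are denoted by $\mathbf x_s^{-i}$.

The data of state $s$ form a vector $\mathbf d=(\mathbf c,\mathbf p)$. Here $c_a^i$ is the cost to player $i$ of the tuple $a\in A_s$, and $p_{ak}$ is the probability that $a$ leads to state $k$. Suppose that player $i$ uses $\mathbf u\in\Delta_s^i$ and assigns the values $\boldsymbol\omega^i=(\omega_k^i)_{k\in\mathcal S}$ to the next state. His expected cost is

$$
\psi_s^i(\mathbf d;\mathbf x_s^{-i},\mathbf u;\boldsymbol\omega^i)
=\sum_{a\in A_s}u_{a^i}\Big(\prod_{m\ne i}x^m_{sa^m}\Big)\Big\{c_a^i+\beta\sum_{k\in\mathcal S}p_{ak}\,\omega_k^i\Big\}. \tag{1}
$$

This is a polynomial in all of its arguments. For fixed $\mathbf x$ and $\boldsymbol\omega$, it is bilinear in $(\mathbf u,\mathbf d)$.

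### 2.2. Formulation of Robust Stochastic Games

In a robust game, the players know only that the data of state $s$ belong to $C_s\times P_s$. Here $C_s$ is a nonempty compact set of cost arrays, and $P_s$ is a nonempty compact set of arrays whose rows $(p_{ak})_{k\in\mathcal S}$ are probability vectors. The solution concept is that of Kardeş et al. (2011, Definition 2).

**Definition 1.** A stationary profile $\mathbf x$ is a *robust Markov perfect equilibrium* if there is a vector of values $\boldsymbol\omega=(\omega_s^i)$ such that, for all $i\in\mathcal I$ and $s\in\mathcal S$,

$$
\omega_s^i=\min_{\mathbf u\in\Delta_s^i}\ \max_{\mathbf d\in C_s\times P_s}\psi_s^i(\mathbf d;\mathbf x_s^{-i},\mathbf u;\boldsymbol\omega^i), \tag{2}
$$

and the minimum is attained at $\mathbf u=\mathbf x_s^i$.

## 3. Existence of Equilibrium

We first state the two tools. In both, $K$ is a nonempty compact convex subset of a Euclidean space.

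**Theorem 1 (Brouwer's Fixed Point Theorem).** *Every continuous map from $K$ to $K$ has a fixed point.*

**Lemma 1.** *Every point $\mathbf y$ has a unique nearest point $\Pi_K(\mathbf y)$ in $K$, and $\Pi_K$ is continuous. For $\mathbf v\in K$ and any vector $\mathbf g$, we have $\Pi_K(\mathbf v+\mathbf g)=\mathbf v$ if and only if $\mathbf v$ maximizes $\mathbf w\mapsto\mathbf g\cdot\mathbf w$ over $K$.*

Lemma 1 is standard and is proved in the appendix. The proof of the main result has two parts. The first defines a map, and the second reads off an equilibrium from a fixed point.

**Theorem 2 (Existence of Equilibrium; Kardeş, Ordóñez, and Hall).** *Every discounted robust stochastic game with finitely many players, states, and actions, and with nonempty compact uncertainty sets $C_s$ and $P_s$, has a robust Markov perfect equilibrium.*

**Proof.** *Part I.* Choose $M$ so that every cost in every $C_s$ satisfies $|c_a^i|\le(1-\beta)M$. Let $D_s$ be the closed convex hull of $C_s\times P_s$. A weak linear inequality that holds on $C_s\times P_s$ also holds on $D_s$. Hence the points of $D_s$ obey the same cost bound, their transition rows are probability vectors, and a linear function has the same maximum over $D_s$ as over $C_s\times P_s$.

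Consider the nonempty compact convex set

$$
Z=\prod_{i\in\mathcal I,\ s\in\mathcal S}\big(\Delta_s^i\times D_s\times[-M,M]\big).
$$

Given a point $\mathbf z=(\mathbf x_s^i,\mathbf d_s^i,\omega_s^i)_{i,s}$ of $Z$, write $B_s^i(\mathbf u,\mathbf d)$ for the bilinear form (1). Let $\mathbf g_s^i$ and $\mathbf h_s^i$ be the coefficient vectors of the linear functions $B_s^i(\,\cdot\,,\mathbf d_s^i)$ and $B_s^i(\mathbf x_s^i,\,\cdot\,)$. Define

$$
T(\mathbf z)_s^i=\Big(\ \Pi_{\Delta_s^i}(\mathbf x_s^i-\mathbf g_s^i),\quad \Pi_{D_s}(\mathbf d_s^i+\mathbf h_s^i),\quad B_s^i(\mathbf x_s^i,\mathbf d_s^i)\ \Big). \tag{3}
$$

By (1), the last entry is an average of numbers of absolute value at most $(1-\beta)M+\beta M=M$. Thus $T$ maps $Z$ into $Z$. It is continuous, since it is composed of polynomials in $\mathbf z$ and projections. By Theorem 1, it has a fixed point.

*Part II.* At a fixed point, Lemma 1 shows that $\mathbf x_s^i$ minimizes $B_s^i(\,\cdot\,,\mathbf d_s^i)$ and that $\mathbf d_s^i$ maximizes $B_s^i(\mathbf x_s^i,\,\cdot\,)$. The last entry of (3) gives $\omega_s^i=B_s^i(\mathbf x_s^i,\mathbf d_s^i)$. Therefore

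$$
B_s^i(\mathbf x_s^i,\mathbf d)\ \le\ \omega_s^i\ \le\ B_s^i(\mathbf u,\mathbf d_s^i)
\qquad\text{for all }\mathbf d\in D_s,\ \mathbf u\in\Delta_s^i. \tag{4}
$$

By the right inequality, $\max_{\mathbf d\in D_s}B_s^i(\mathbf u,\mathbf d)\ge\omega_s^i$ for every $\mathbf u$. By the left inequality, equality holds at $\mathbf u=\mathbf x_s^i$. The maximum over $D_s$ is the maximum over $C_s\times P_s$, so (2) holds with the minimum attained at $\mathbf x_s^i$. $\square$

Table 1 compares what the proofs require. Its middle column describes the shortest alternative we know, which is to adapt the strategy–value argument in Sorin (2003) to worst-case costs. Numbers in parentheses refer to results of Kardeş et al. (2011).

**Table 1.** Ingredients of three existence proofs.

| Ingredient | Kardeş et al. | Strategy–value argument | This paper |
|---|---|---|---|
| Contraction property and unique Bellman solution | Yes (Theorems 1, 2) | No | No |
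| Continuity of best response values | Yes (Lemmas 4, 5) | No | No |
| Continuity and convexity of the worst-case cost | Yes (Lemmas 1–3) | Yes | No |
| Nonempty convex best response sets with closed graph | Yes (in Theorem 4) | Yes | No |
| Bound on the values | Yes | Yes | Yes |
| Convex hull and nearest-point lemma | No | No | Yes |
| Fixed point theorems | Banach and Kakutani | Kakutani | Brouwer |

## 4. A Fixed Point Formulation for Robust Markov Perfect Equilibria

With existence settled, we show that the map $T$ misses no equilibrium. In this section only, we use the minimax theorem: a bilinear form $B$ on a product $U\times D$ of nonempty compact convex Euclidean sets satisfies $\min_U\max_D B=\max_D\min_U B$ (see Sion 1958).

**Theorem 3.** *Under the hypotheses of Theorem 2, a stationary profile $\mathbf x$ is a robust Markov perfect equilibrium with values $\boldsymbol\omega$ if and only if there are $\mathbf d_s^i\in D_s$ such that $(\mathbf x_s^i,\mathbf d_s^i,\omega_s^i)_{i,s}$ is a fixed point of $T$.*

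**Proof.** Part II above proves sufficiency. Conversely, let $\mathbf x$ be an equilibrium with values $\boldsymbol\omega$. Equations (1) and (2) give $\|\boldsymbol\omega\|_\infty\le(1-\beta)M+\beta\|\boldsymbol\omega\|_\infty$, so $\|\boldsymbol\omega\|_\infty\le M$.

The form $B_s^i$ depends only on $\mathbf x$ and $\boldsymbol\omega$. By (2) and the minimax theorem,

$$
\omega_s^i=\max_{\mathbf d\in D_s}\ \min_{\mathbf u\in\Delta_s^i}B_s^i(\mathbf u,\mathbf d).
$$

A maximizer $\mathbf d_s^i$ satisfies the right inequality of (4). The left inequality holds because $\mathbf x_s^i$ attains the minimum in (2). Together they give $\omega_s^i=B_s^i(\mathbf x_s^i,\mathbf d_s^i)$, and Lemma 1 then shows that the first two entries of (3) are fixed as well. $\square$

## 5. An Illustrative Example

Take one player, one state, two actions, and $\beta=0$. Let the cost vector be either $(1,0)$ or $(0,1)$. The worst-case cost of $\mathbf u$ is $\max\{u_1,u_2\}$, so the only equilibrium is $\mathbf x=(1/2,1/2)$, with value $1/2$.

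Both pure actions have worst-case cost $1$, so no strategy can be improved by switching to a pure action. Nash's map, applied to the worst-case cost, therefore fixes every strategy. A projected gradient map for the worst-case cost is undefined at the equilibrium, where that cost has a kink.

The map $T$ avoids both problems because it works with the bilinear form $\mathbf u\cdot\mathbf c$. By (4), its only fixed point has $\mathbf x=\mathbf c=(1/2,1/2)$. This cost vector is not one of the two original ones, which explains the convex hull in Part I. The hull is only a device of the proof, since the conclusion (2) concerns the original sets.

## 6. Concluding Remarks and Future Research

For finite discounted games with compact uncertainty sets, a robust equilibrium follows from one application of Brouwer's theorem. Each player has his own copy $\mathbf d_s^i$ of the data, in keeping with the observation of Kardeş et al. that different players fear different outcomes. When the uncertainty sets are singletons, these coordinates disappear and the argument proves Fink's theorem.

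Discounting enters the existence proof only to keep the values in a box. It would be of interest to find undiscounted robust games for which another compact convex set of values can play this role.

## Appendix

**Proof of Lemma 1.** A nearest point exists by compactness. For $\mathbf v,\mathbf w\in K$ and $0<t\le1$, the point $\mathbf v+t(\mathbf w-\mathbf v)$ lies in $K$, and

$$
\|\mathbf y-\mathbf v-t(\mathbf w-\mathbf v)\|^2-\|\mathbf y-\mathbf v\|^2
=-2t\,(\mathbf y-\mathbf v)\cdot(\mathbf w-\mathbf v)+t^2\|\mathbf w-\mathbf v\|^2 .
$$

Letting $t\to0$ for one direction and taking $t=1$ for the other, we find that $\mathbf v$ is nearest to $\mathbf y$ if and only if

$$
(\mathbf y-\mathbf v)\cdot(\mathbf w-\mathbf v)\le0\qquad\text{for all }\mathbf w\in K. \tag{5}
$$

With $\mathbf y=\mathbf v+\mathbf g$, this is the last assertion of the lemma. If $\mathbf v$ and $\mathbf v'$ are nearest to $\mathbf y$ and $\mathbf y'$, adding the two instances of (5) gives $\|\mathbf v-\mathbf v'\|^2\le(\mathbf y-\mathbf y')\cdot(\mathbf v-\mathbf v')$. Hence $\|\mathbf v-\mathbf v'\|\le\|\mathbf y-\mathbf y'\|$, which proves uniqueness and continuity. $\square$

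The remaining result is not needed for Theorem 2. It confirms that the values found there keep their intended meaning although no contraction was used. The argument is the usual verification argument of dynamic programming; for robust dynamic programming, see Iyengar (2005) and Wiesemann et al. (2013).

Fix a player $i$, and let his opponents follow $\mathbf x$. A strategy $\sigma$ of player $i$ assigns a mixed action $\mathbf u_t\in\Delta^i_{s_t}$ to each history $(s_0,a_0,\dots,s_t)$. A strategy $\nu$ of nature assigns data $\mathbf d_t\in C_{s_t}\times P_{s_t}$ to each such history. Let $V_s(\sigma,\nu)$ be the expected discounted cost of player $i$ when $s_0=s$.

**Proposition 1.** *If $\mathbf x$ is a robust Markov perfect equilibrium with values $\boldsymbol\omega$, then for every $s$ and $\sigma$,*

$$
\sup_\nu V_s(\mathbf x^i,\nu)=\omega_s^i\le\sup_\nu V_s(\sigma,\nu).
$$

**Proof.** Given the history up to $s_t$, the sum of the stage cost and $\beta\omega^i_{s_{t+1}}$ has conditional expectation (1), evaluated at $\mathbf d_t$ and $\mathbf u_t$. All terms are bounded and $\beta<1$, so telescoping gives

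$$
V_s(\sigma,\nu)-\omega_s^i
=\mathbb E\sum_{t\ge0}\beta^t\Big[\psi^i_{s_t}(\mathbf d_t;\mathbf x^{-i}_{s_t},\mathbf u_t;\boldsymbol\omega^i)-\omega^i_{s_t}\Big].
$$

If $\sigma=\mathbf x^i$, Definition 1 makes every bracket nonpositive, whatever $\nu$ is. For any $\sigma$, including $\mathbf x^i$, let nature choose at each history a maximizer in (2) against $\mathbf u_t$. Every bracket is then nonnegative. $\square$

## References

Aghassi, M., D. Bertsimas. 2006. Robust game theory. *Math. Programming* **107** 231–273.

Barakat, A., I. Panageas, A. Varvitsiotis. 2026. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. *Proc. 29th Internat. Conf. Artificial Intelligence Statist.* arXiv:2602.12181.

Deng, X., Y. Li, D. H. Mguni, J. Wang, Y. Yang. 2021. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. Electronic Colloquium on Computational Complexity, Report TR21-128.

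Eaves, B. C. 1971. On the basic theorem of complementarity. *Math. Programming* **1** 68–75.

Fink, A. M. 1964. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ. Ser. A-I* **28** 89–93.

Gül, F., D. Pearce, E. Stacchetti. 1993. A bound on the proportion of pure strategy equilibria in generic games. *Math. Oper. Res.* **18** 548–552.

Hartman, P., G. Stampacchia. 1966. On some non-linear elliptic differential-functional equations. *Acta Math.* **115** 271–310.

Huang, W., P. V. Hai, W. B. Haskell. 2019. Model and reinforcement learning for Markov games with risk preferences. arXiv:1901.04882.

Iyengar, G. 2005. Robust dynamic programming. *Math. Oper. Res.* **30** 257–280.

Kardeş, E., F. Ordóñez, R. W. Hall. 2011. Discounted robust stochastic games and an application to queueing control. *Oper. Res.* **59** 365–382.

Nash, J. 1951. Non-cooperative games. *Ann. Math.* **54** 286–295.

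Roch, Z., Y. Wang. 2026. Distributionally robust Markov games with average reward. *Proc. 43rd Internat. Conf. Machine Learning.* arXiv:2508.03136.

Shapley, L. S. 1953. Stochastic games. *Proc. Natl. Acad. Sci. USA* **39** 1095–1100.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Sorin, S. 2003. Discounted stochastic games: The finite case. A. Neyman, S. Sorin, eds. *Stochastic Games and Applications.* Kluwer, Dordrecht.

Takahashi, M. 1964. Equilibrium points of stochastic non-cooperative $n$-person games. *J. Sci. Hiroshima Univ. Ser. A-I* **28** 95–99.

Wiesemann, W., D. Kuhn, B. Rustem. 2013. Robust Markov decision processes. *Math. Oper. Res.* **38** 153–183.

Zhang, K., T. Sun, Y. Tao, S. Genc, S. Mallya, T. Başar. 2020. Robust multi-agent reinforcement learning with model uncertainty. *Adv. Neural Inform. Processing Systems* **33**.
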